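# Forward Controllers with Network-Independent Guarantees for Multi-Stage Hybrid Systems with Identical Jobs and Unknown Arrival Times

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the control of processing times in multi-stage hybrid manufacturing systems when future arrivals are unknown. Identical jobs pass in first-come, first-served order through a network that may contain assembly operations, parallel machines, finite buffers and kanban loops. Processing costs are convex, and the delay cost is convex with polynomial growth. We construct a controller that fixes the schedule of each job on its arrival. On every arrival sequence, its cost is within a constant factor of the optimum computed with all arrivals known. The factor depends on the growth exponent of the delay cost, and not on the network, the processing costs or the number of jobs. For serial lines with unlimited buffers and linear delay cost, we show that the best such factor for deterministic causal controllers lies between 2.06 and 2.32. We also show that no such factor exists once there are two job types.

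**Key words** : Hybrid system, optimal control, timed event graph, competitive analysis

## 1 Introduction

A manufacturing process is a hybrid system in which the physical state of a job follows *time-driven* dynamics and its start and completion times follow *event-driven* dynamics. Faster processing reduces delay at the expense of quality or energy. The right compromise for a job depends on how many jobs will queue behind it, and therefore on arrivals that have not yet occurred.

When all arrival times are known, this problem is well understood. For a single stage, Cho, Cassandras and Pepyne [1] showed that the optimal controls for $N$ jobs can be found in one forward pass through $N$ convex programs. Multi-stage systems were studied in [2], and Gokbayrak and Selvi [3] gave a convex formulation and decomposition algorithms for flow shops. The authors of [1] identified uncertain arrivals, multi-stage processes and unending job streams as the next objectives. Cassandras and Mookherjee [4] subsequently analyzed a receding horizon scheme with a look-ahead window. The question addressed here combines the three objectives: *how much must a multi-stage system lose by not knowing its arrivals?*

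The closest answers come from the literature on speed scaling, where the cost is total delay plus energy [5, 6]. For one server, an on-line algorithm is within a factor 2 of the off-line optimum [7]. For unit jobs on a line of *identical* servers with unlimited buffers, Vaze and Nair [8] obtained a factor that depends on the power function and equals 18 in the quadratic case. Their algorithm changes speeds during service. Their bounds for networks with routing [9] depend on the network in general. Khanna [10] recently removed that dependence for Poisson arrivals and exponential work. We know of no earlier worst-case guarantee that is uniform over processing costs and over networks with blocking and synchronization.

In this paper, we consider identical jobs that follow a fixed process plan in first-come, first-served (FCFS) order, with convex costs. The results are as follows.

(i) If the delay cost has growth exponent $q$, a forward controller is within a factor $\Gamma_q$ of the off-line optimum on every such network and every arrival sequence (Theorem 1). The constant is large, but it depends only on $q$. The controller only solves convex programs for a *single* job.

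(ii) For serial lines with unlimited buffers and linear delay cost, a second forward controller achieves the factor $2/(1-e^{-2})<2.32$, for any number of stages with arbitrary, different, convex nonincreasing costs (Theorem 2).

(iii) On these lines no deterministic causal controller can guarantee $2.06$, so the single-server factor 2 does not carry over to multi-stage systems. For the delay cost $x^q$, the factor must be at least $2^q$ (Theorem 3). With two job types it is unbounded (Proposition 1).

The main difficulty in (i) is that a change of operating regime can waste capacity while the network empties. If the system then runs near its maximum rate, the lost time is never recovered, and every later job pays for it. Our controller moves to a faster regime only after it has accumulated enough cost to cover that risk.

The paper is organized as follows. Section 2 describes the framework, and Section 3 derives the property of optimal sample paths on which the analysis rests. Sections 4 and 5 present the two controllers. Section 6 gives the lower bounds, and Section 7 concludes.

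## 2 A Multi-Stage Hybrid System Framework

Jobs $C_1,\dots,C_N$ arrive at times $0\le a_1\le\dots\le a_N$. Each job goes through events $1,\dots,E$, such as the starts and ends of its operations. Event $E$ is its departure.

**Time-driven dynamics.** As in [1, 3], the physical dynamics enter through the cost of reaching the required quality in the allotted time. A *recipe* is a vector $r\in\mathbb R^E$ with $0\le r_e\le r_E$ for all $e$. Its *duration* is $\ell(r)=r_E$ and its processing cost is $\theta(r)$. If $C_i$ is released into the network at time $s_i\ge a_i$ with recipe $r^i$, its events occur at the times $x_{i,e}=s_i+r^i_e$. We write $x_i=x_{i,E}$.

**Event-driven dynamics.** Jobs interact through a finite set $\mathcal A$ of *couplings* $(v,w,m)$, where $v,w$ are events and $m\ge1$ is an integer:

$$x_{i+m,w}\ge x_{i,v},\qquad (v,w,m)\in\mathcal A,\quad 1\le i\le N-m. \tag{1}$$

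We always include $(E,E,1)$, so jobs depart in order of arrival. These are the constraints of a timed event graph [11]. The off-line problem is

$$\mathbf P:\quad \min_{s_i\ge a_i,\ r^i}\Big\{J=\sum_{i=1}^N\big[\theta(r^i)+\phi(x_i-a_i)\big]\Big\}\quad\text{subject to (1)}. \tag{2}$$

**Assumption 1** The function $\theta$ is the same for all jobs. It takes values in $[0,\infty]$, is convex and lower semicontinuous, and is finite for some recipe.

**Assumption 2** The function $\phi:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $\phi(0)=0$. For some $q\ge1$, $\phi(tx)\le t^q\phi(x)$ for all $t\ge1$ and $x\ge0$.

The cost in (2) is lower semicontinuous with bounded sublevel sets, so $\mathbf P$ has a solution. We mark one solution with asterisks and denote its cost by $J^*$.

Precedence relations, including forks and joins, are linear inequalities in $r$. So are speed limits and no-wait requirements. All are imposed by setting $\theta=\infty$ where they fail. The coupling $(v,w,m)$ describes a resource with $m$ units, used in rotation, which a job seizes at event $w$ and returns at event $v$. Examples are a machine, a bank of identical machines, a finite buffer and a set of kanban cards. The model does not cover routing decisions, batch processing, or the interleaving of repeated visits to one machine.

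**Definition 1** A *controller* is a deterministic map from finite arrival sequences to feasible schedules. It is *causal* if, for every $t$, the events up to time $t$ depend only on the arrivals up to time $t$. It is *forward* if $(s_i,r^i)$ depends only on $a_1,\dots,a_i$. It is *$\rho$-competitive* if $J\le\rho J^*$ on every arrival sequence.

Forward controllers are causal, and neither kind knows $N$. A causal controller may revise an operation in progress, while a forward controller can quote each departure time on arrival.

## 3 Properties of Optimal Solutions

In this section, we bound the rate at which an optimal sample path can deliver jobs in terms of its cost.

**Definition 2** The *stand-alone cost* and the *cycle time* of a recipe are

$$c(r)=\theta(r)+\phi(\ell(r)),\qquad \lambda(r)=\max_{(v,w,m)\in\mathcal A}\frac{r_v-r_w}{m}.$$

Both functions are convex, and $0\le\lambda(r)\le\ell(r)$. Let $c_{\min}=\min_r c(r)$. If $c_{\min}=0$, every job can be completed on arrival at no cost, so we assume $c_{\min}>0$. For $z\ge c_{\min}$, consider the single-job convex program

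$$Q(z):\quad \Lambda(z)=\min\{\lambda(r):c(r)\le z\}.$$

Its feasible set is compact, and $\Lambda$ is convex and nonincreasing.

Put $\Delta=2^q$. Define $h_0$ by $\phi(h_0)=2c_{\min}$, and for each *level* $j=0,1,\dots$ let

$$h_j=2^jh_0,\qquad z_j=\phi(h_j),\qquad \lambda_j=\Lambda(z_j),\qquad \sigma_j=-\Lambda'_+(z_j),$$

where $\Lambda'_+$ is the right derivative. Let $\hat r^j$ solve $Q(z_j)$. The sequences $\lambda_j$ and $\sigma_j$ are nonnegative and nonincreasing. Moreover,

$$2z_j\le z_{j+1}\le\Delta z_j,\qquad \lambda_j\le\ell(\hat r^j)\le h_j,\qquad \theta(\hat r^j)\le z_j, \tag{3}$$

$$\Lambda(z)\ge\lambda_j-\sigma_j(z-z_j)\quad\text{for all } z\ge c_{\min}. \tag{4}$$

On the optimal sample path, let $S_i=x_i^*-a_i$ and $c_i^*=\theta(r^{*i})+\phi(S_i)$. Then $c_i^*\ge c(r^{*i})\ge c_{\min}$ and $\sum_ic_i^*=J^*$. The next lemma combines Jensen's inequality with the counting argument behind Little's law.

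**Lemma 1** For all $1\le k<n\le N$ and $j\ge0$,

$$x_n^*-a_k\ge(n-k)\lambda_j-\sigma_j\sum_{i=k+1}^n(c_i^*-z_j).$$

Proof : All events of $C_{k+1},\dots,C_n$ lie in $[a_k,x_n^*]$. Fix $(v,w,m)\in\mathcal A$ and split the indices $k+1,\dots,n$ into residue classes modulo $m$. For a class with first index $i'$ and last index $i''$, (1) gives

$$\sum_{i\text{ in the class}}(x^*_{i,v}-x^*_{i,w})\le x^*_{i'',v}-x^*_{i',w}\le x_n^*-a_k.$$

There are at most $m$ classes, so the mean $\bar r$ of the recipes of these $n-k$ jobs satisfies $(n-k)\lambda(\bar r)\le x_n^*-a_k$. By convexity, $c(\bar r)\le\bar c$, where $\bar c$ is the mean of their costs $c_i^*$. Hence $\lambda(\bar r)\ge\Lambda(\bar c)$, and (4) completes the proof. ■

## 4 Forward Controller I

At level $j$, the controller uses the recipe $\hat r^j$ and spaces releases by $\lambda_j$. Before changing level, it waits for a time $h_j$, which empties the network. It moves down as soon as waiting times are too short to justify the level. It moves up when they are long, but only after a balance of accumulated cost has reached a multiple of $h_j/\sigma_j$. This quantity is the value of the lost time at the current marginal price $1/\sigma_j$ of capacity. Tying processing cost to congestion is the idea of [5, 6, 7], and the balance is a form of the rent-or-buy rule (see [12]).

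Set

$$K=20\Delta,\qquad R=2K+6,\qquad H_j=Rh_j.$$

For $D\ge0$, let $\nu(D)$ be the largest $j\ge1$ with $H_j\le D$, and let $\nu(D)=0$ if there is none. The controller is given in Table 1.

Table 1: Forward Controller I

> **Step 1** : (initialization) $j=0$, $b=0$, $s_0=-\infty$, $g_0=0$.
>
> On the arrival of each job $C_i$:
>
> **Step 2** : (schedule the job) Release $C_i$ at $s_i=\max(a_i,\,s_{i-1}+g_{i-1})$ with recipe $\hat r^j$.
>
> **Step 3** : (update the balance) Set $D_i=s_i-a_i$, $\nu_i=\nu(D_i)$ and $b\leftarrow b+z_{\nu_i}$.
>
> **Step 4** : (choose the next gap and level)
> - *Down-move.* If $\nu_i<j$, set $g_i=h_j$, then $j\leftarrow\nu_i$ and $b\leftarrow0$.
> - *Up-move.* Else, if $\nu_i>j$ and $\sigma_jb\ge Kh_j$, set $g_i=h_j$, then $j\leftarrow j+1$ and $b\leftarrow0$.
> - *Stay.* Otherwise, set $g_i=\lambda_j$.

Let $j_i$ be the level used for $C_i$. Then $j_1=0$ and $j_{i+1}\le\nu_i$.

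**Lemma 2** Forward Controller I produces a feasible schedule.

Proof : Consider $(v,w,m)\in\mathcal A$ and a job $C_i$ at level $j$. If the decisions at $i,\dots,i+m-1$ are all stays, then $C_{i+m}$ has the same recipe, and $s_{i+m}-s_i\ge m\lambda_j\ge\hat r^j_v-\hat r^j_w$. Otherwise the first move among them inserts a gap $h_j$, so $x_{i+m,w}\ge s_i+h_j\ge x_{i,v}$ by (3). ■

We will compare both $J$ and $J^*$ with

$$Z=\sum_{i=1}^Nz_{\nu_i}.$$

To account for the time lost in moves, we attach a *charge* $\gamma_i$ to decision $i$. A stay has $\gamma_i=0$. An up-move made with balance $b$ has $\gamma_i=b/K$. A down-move from level $l$ has twice the charge of the latest preceding up-move from $l-1$ to $l$. Such an up-move exists because the level starts at 0 and rises in unit steps. By Step 4 and $h_l=2h_{l-1}$,

$$g_i\le\sigma_l\gamma_i\ \text{ for an up-move from } l,\qquad g_i\le\sigma_{l-1}\gamma_i\ \text{ for a down-move from } l. \tag{5}$$

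Between two down-moves from $l$ there is an up-move from $l-1$ to $l$, so each up-move is used by at most one down-move. The balances spent at different up-moves come from disjoint sets of jobs. Therefore

$$\sum_i\gamma_i\le3Z/K. \tag{6}$$

**Lemma 3** Let $k<n$ and $j\ge0$, and suppose $D_i\ge H_j$ for all $k<i\le n$. Then

$$s_n-s_k\le(n-k)\lambda_j+\sigma_j\sum_{i=k}^{n-1}\gamma_i+(K+2)h_j.$$

Proof : Since $D_i>0$ for $k<i\le n$, we have $s_n-s_k=\sum_{i=k}^{n-1}g_i$. By (5) and monotonicity, $g_i\le\lambda_j+\sigma_j\gamma_i$ for stays and up-moves at levels $\ge j$, and for down-moves from levels $>j$. Call all other decisions *exceptional*. We bound their total excess over $\lambda_j$.

If decision $k$ is exceptional, it is made at a level $\le j$, so $g_k\le h_j$.

For $k<i<n$ we have $\nu_i\ge j$, so a down-move starts above level $j$ and ends at level $j$ or higher. The exceptional decisions with $i>k$ are therefore stays and up-moves at levels $l<j$. For each $l$, they are consecutive and include at most one up-move. These up-moves contribute at most $\sum_{l<j}h_l\le h_j$.

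Suppose there are $n_l\ge1$ such stays at level $l$. At the last of them, $b\ge n_lz_j$ and $\nu_i>l$. No up-move is made, so $\sigma_ln_lz_j<Kh_l$. Applying (4) at level $l$ with $z=z_j$ gives $\lambda_l-\lambda_j\le\sigma_lz_j$. The excess of all these stays is thus at most $\sum_{l<j}Kh_l\le Kh_j$. Adding the three contributions proves the lemma. ■

We now isolate the jobs that wait long under the controller but pass quickly through the optimal sample path.

**Definition 3** Job $C_n$ is *lagging, of class* $j\ge0$, if $\nu_n=j+1$ and $S_n\le h_j$.

Such a job has $2H_j\le D_n<4H_j$. Put $f_i=c_i^*+\gamma_{i-1}$, with $\gamma_0=0$. Suppose that $C_n$ is lagging of class $j$, that $k<n$, and that $D_i\ge H_j$ for $k<i\le n$. We have

$$D_n-D_k=(s_n-s_k)-(x_n^*-a_k)+S_n$$

and $(K+3)h_j=H_j/2$. Lemmas 1 and 3 therefore give

$$\sigma_j\sum_{i=k+1}^n(f_i-z_j)\ \ge\ D_n-D_k-\tfrac12H_j. \tag{7}$$

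**Lemma 4** If $N_j$ is the number of lagging jobs of class $j$, then $\sum_jN_jz_j\le\frac{10}3\sum_if_i$.

Proof : Fix a parity and *mark* the lagging jobs whose class has that parity. It suffices to prove the bound for marked jobs with the constant $5/3$.

Partition the marked jobs into *runs*. Two successive marked jobs belong to the same run if they have the same class $j$ and every job between them has $D_i\ge H_j$. Consider a run of $p$ jobs of class $j$, with first index $n'$ and last index $n$. Let $k$ be the largest index below $n'$ with $D_k<H_j$; it exists because $D_1=0$. Call the run *fresh* if no marked index lies strictly between $k$ and $n'$. The first run is fresh.

(*Fresh runs*) The right side of (7) is at least $H_j/2$, so $\sigma_j>0$. With $\Phi_j=H_j/\sigma_j$,

$$pz_j+\tfrac12\Phi_j\le\sum_{i=k+1}^nf_i. \tag{8}$$

For $l\le j$ we have $\sigma_l\ge\sigma_j>0$. Thus $\Phi_l$ is finite, $\Phi_l\le2^{l-j}\Phi_j$, and $z_l\le2^{l-j}z_j$.

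(*Other runs*) If the run is not fresh, the preceding marked job has its index strictly between $k$ and $n'$. Its class $j'$ satisfies $4H_{j'}>H_j$, so $j'\ge j$ by parity. Equality would put it in the same run, so $j'\ge j+2$. Classes thus decrease by at least 2 from run to run until the next fresh run. In particular, $\Phi_j$ is finite.

Apply (7) with $n'$ in place of $k$, and use $D_n-D_{n'}\ge-2H_j$ and $p\le n-n'+1$. This gives

$$pz_j\le\sum_{i=n'+1}^nf_i+\big(z_j+\tfrac52\Phi_j\big), \tag{9}$$

which also holds trivially if $n=n'$.

(*Summation*) Assign the bracketed term in (9) to the latest preceding fresh run. Since $\frac14+\frac1{16}+\dots=\frac13$, a fresh run of class $j$ with $p$ jobs receives at most $\frac13z_j+\frac56\Phi_j$. Including its own contribution, it accounts for at most

$$pz_j+\tfrac13z_j+\tfrac56\Phi_j\le\tfrac53\big(pz_j+\tfrac12\Phi_j\big).$$

The summation ranges in (8) and (9) for different runs are disjoint, and $f_i\ge0$. Summing over runs proves the claim. ■

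**Theorem 1** Under Assumptions 1-2, for every set of couplings, Forward Controller I is $\Gamma_q$-competitive, where

$$\Gamma_q=9\cdot2^q\,(80\cdot2^q+14)^q.$$

Proof : Consider a job $C_i$ that is not lagging. If $\nu_i=0$, then $z_{\nu_i}=2c_{\min}\le\Delta c_i^*$. If $\nu_i=j+1$, then $S_i>h_j$ and $z_{\nu_i}\le\Delta\phi(S_i)\le\Delta c_i^*$. A lagging job of class $j$ has $z_{\nu_i}\le\Delta z_j$. By Lemma 4 and (6),

$$Z\le\Delta J^*+\frac{10\Delta}3\Big(J^*+\frac{3Z}K\Big)=\frac{13}3\Delta J^*+\frac Z2.$$

Hence $Z\le9\Delta J^*$.

It remains to bound $J$ by $Z$. From $j_1=0$ and $j_{i+1}\le\nu_i$ we get $\sum_iz_{j_i}\le Z$, which bounds the total processing cost. Also $D_i<H_{\nu_i+1}$, so $x_i-a_i\le2Rh_{\nu_i}+h_{j_i}$. By Assumption 2,

$$\phi(x_i-a_i)\le(2R+1)^q\,\phi\Big(\frac{2Rh_{\nu_i}+h_{j_i}}{2R+1}\Big)\le(2R+1)^{q-1}\big(2Rz_{\nu_i}+z_{j_i}\big).$$

Therefore $J\le[(2R+1)^q+1]Z\le(2R+2)^qZ$, and $2R+2=80\Delta+14$. ■

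**Remark 1** (Complexity): After computing $c_{\min}$, the controller needs one program $Q(z_j)$ and its sensitivity $\sigma_j$ for each level it visits. These programs do not depend on the arrivals. The state consists of the level, the balance and the next permitted release time.

**Remark 2** (Infinite and random streams): On an infinite stream, the bound holds for the first $N$ jobs, for all $N$ simultaneously. It therefore also holds for long-run average costs, and for expected costs under any arrival process. The same applies to Theorem 2 below.

### 4.1 Examples

Consider $M$ machines in series with no intermediate buffers. Let an operation of length $u$ cost $1/u$, and let $\phi(x)=x$. The cheapest recipe with cycle time $\lambda\le1$ gives every operation the length $\lambda$, and its stand-alone cost is $M(\lambda+1/\lambda)$. Hence $z_j=2^{j+2}M$ and $\lambda_j=2^{j+1}-\sqrt{4^{j+1}-1}$. The first two levels have cycle times $0.268$ and $0.127$.

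A second example shows that plain re-optimization has no guarantee like Theorem 1. At each service start, let a controller solve the off-line problem for the jobs present or arriving within a window of length $L$, and apply the first control. Take one stage with processing cost $\beta(1-u)^+$ and $\phi(x)=x$. Let $a_i=(i-h)^+$, where $h$ is a positive integer and $\beta>h+L$.

At most $h+L$ jobs are ever visible, so shortening a service below 1 never appears worthwhile. Every job from $C_h$ on then costs $h$. Serving the first $h-1$ jobs instantly shows that $J^*\le\beta h+N$. The ratio thus approaches at least $h$, which is arbitrary.

## 5 Forward Controller II

In this section, we obtain a much smaller factor for $\phi(x)=x$ on a *serial line* of $M$ stages with unlimited buffers. The events are the starts and ends of the $M$ services. From now on $j$ denotes a stage, and $u_{i,j}$ and $x_{i,j}$ are the service and completion times of $C_i$ there. The constraints are

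$$x_{i,j}\ge\max(x_{i-1,j},x_{i,j-1})+u_{i,j},\qquad x_{i,0}=a_i,\quad x_{0,j}=-\infty. \tag{10}$$

The processing cost of $C_i$ is $\sum_j\theta_j(u_{i,j})$. Each $\theta_j:[0,\infty)\to[0,\infty]$ is convex, nonincreasing, lower semicontinuous and finite somewhere. For given service times, equality in (10) gives the earliest departures, so the controller need only choose the $u_{i,j}$.

Suppose first that each $\theta_j$ is defined on all of $\mathbb R$ and is nonnegative, convex, nonincreasing and Lipschitz there. We construct schedules indexed by $T\in[0,2]$, in which the departure time of each job increases with $T$ at a rate equal to its processing cost. For a sequence $y$, write $\nabla y_i=y_i-y_{i-1}$, with $\nabla y_1=\nabla y_{N+1}=\infty$. With dots denoting derivatives in $T$, define

$$\dot\tau_j=\theta_j(\tau_j),\qquad\tau_j(0)=0, \tag{11}$$

$$\psi_{j,T}(u)=\big[\theta_j(u)-\theta_j(\tau_j(T))\big]^+,\qquad\Psi_T=\sum_{j=1}^M\psi_{j,T},$$

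$$\dot d_i=\Psi_T(\nabla d_i),\qquad d_i(0)=a_i, \tag{12}$$

where $\psi_{j,T}(\infty)=0$. These Lipschitz equations have unique solutions, and $d_i$ depends only on $a_1,\dots,a_i$.

Clearly $d_i\ge a_i$. Also $\nabla d_i\ge0$, by induction on $i$: this holds at $T=0$, and the derivative $\Psi_T(\nabla d_i)-\Psi_T(\nabla d_{i-1})$ is nonnegative whenever $\nabla d_i\le0$. It follows that

$$u_{i,j}(T)=\min(\tau_j,\nabla d_i),\qquad x_{i,j}(T)=d_i+\tau_1+\dots+\tau_j \tag{13}$$

satisfy (10). The controller in Table 2 averages these schedules with an exponential weight, as in the randomized rent-or-buy algorithm of [12].

Table 2: Forward Controller II

> **Step 1** : (initialization) Solve (11) on $[0,2]$ for every stage.
>
> On the arrival of each job $C_i$:
>
> **Step 2** : Solve the scalar equation (12) for $d_i$, using the stored function $d_{i-1}$.
>
> **Step 3** : Serve $C_i$ as early as possible at each stage $j$, with service time
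> $$u_{i,j}=\frac1{e^2-1}\int_0^2u_{i,j}(T)\,e^T\,dT.$$

The analysis uses two classical facts. They are the cost-independence of taut-string solutions [13] and the entropy inequality for monotone difference schemes [14]. We prove the versions needed here. Let $\mathcal C$ be the class of convex nonincreasing functions on $\mathbb R$ that vanish for large arguments, and let $V_\psi(y)=\sum_{i=2}^N\psi(\nabla y_i)$. Note that $\psi_{j,T}\in\mathcal C$.

**Lemma 5**

1) Every compact box in $\mathbb R^N$ contains a point $y^\circ$ that minimizes $V_\psi$ over the box for all $\psi\in\mathcal C$ simultaneously.

2) If $\dot w_i=\Psi_T(\nabla w_i)$ for all $i$, then $V_\psi(w(T))$ is nonincreasing in $T$ for every fixed $\psi\in\mathcal C$.

Proof : Every $\psi\in\mathcal C$ has the form $\int(\kappa-u)^+\mu(d\kappa)$ with $\mu=\psi''\ge0$. It is therefore enough to treat $\psi(u)=(\kappa-u)^+$. A *string* of $y$ is a maximal interval $k,\dots,n$ of indices on which $\nabla y_i<\kappa$.

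1) Let $y^\circ$ minimize $\sum_{i=2}^N\exp(-\nabla y_i)$ over the box. For a string of $y^\circ$, the partial derivative of this sum is positive in $y_{k-1}$ and negative in $y_n$. Thus $y^\circ_{k-1}$ is at its lower bound and $y^\circ_n$ is at its upper bound. For every $y$ in the box, telescoping gives

$$\sum_{i=k}^n(\kappa-\nabla y_i^\circ)\le\sum_{i=k}^n(\kappa-\nabla y_i)\le\sum_{i=k}^n(\kappa-\nabla y_i)^+.$$

Summing over the strings gives $V_\psi(y^\circ)\le V_\psi(y)$.

2) The function $V_\psi(w(T))$ is absolutely continuous. For almost every $T$, its derivative is the sum over the strings of $w(T)$ of $\Psi_T(\nabla w_{k-1})-\Psi_T(\nabla w_n)$. Each term is nonpositive, because $\nabla w_{k-1}\ge\kappa>\nabla w_n$. ■

For general costs, we apply Table 2 to the approximations

$$\theta_j^{(p)}(u)=\inf_{v\ge0}\{\theta_j(v)+p(v-u)^+\},\qquad u\in\mathbb R,$$

and define the service times as limits for $p\to\infty$. The next proof shows that these limits exist.

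**Theorem 2** For every serial line as above, with $\phi(x)=x$, Forward Controller II is $2/(1-e^{-2})$-competitive.

Proof : (*Lipschitz costs*) Let $G(T)=\sum_i(x_{i,M}(T)-a_i)$, so that $G(0)=0$. Since $\theta_j(u_{i,j}(T))=\theta_j(\tau_j)+\psi_{j,T}(\nabla d_i)$, the total processing cost of (13) is $\dot G(T)$. The weighted average of the schedules (13) satisfies (10). By convexity,

$$J\le\frac1{e^2-1}\int_0^2(G+\dot G)\,e^T\,dT=\frac{G(2)}{1-e^{-2}}. \tag{14}$$

We show that $G(2)\le2J^*$.

Take $y^\circ$ from Lemma 5 for the box $a_i\le y_i\le x^*_{i,M}$. Let $w$ solve the differential equations (12) with $w(0)=y^\circ$. If $w_{i-1}\ge d_{i-1}$, then $\dot w_i\ge\Psi_T(w_i-d_{i-1})$. Induction and the comparison principle for scalar equations thus give $w_i\ge d_i$ for all $i$.

For each stage $j$, the sequence $(x^*_{i,j})_i$ lies in the box, and its $i$th increment is at least $u^*_{i,j}$. For fixed $T$, we apply both parts of Lemma 5 to each $\psi_{j,T}$:

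$$\sum_i\dot w_i(T)=\sum_jV_{\psi_{j,T}}(w(T))\le\sum_jV_{\psi_{j,T}}(y^\circ)\le\sum_{i,j}\psi_{j,T}(u^*_{i,j}).$$

Integrating, and using (11) and $y_i^\circ-a_i\le S_i$, we obtain

$$G(2)\le\sum_iS_i+\sum_{i,j}\int_0^2\max\big\{\theta_j(\tau_j(T)),\,\theta_j(u^*_{i,j})\big\}\,dT.$$

While $\tau_j<u^*_{i,j}$, the integrand equals $\dot\tau_j$, so this part of the integral is at most $u^*_{i,j}$. Afterwards the integrand equals $\theta_j(u^*_{i,j})$. Since $\sum_ju^*_{i,j}\le S_i$,

$$G(2)\le2\sum_iS_i+2\sum_{i,j}\theta_j(u^*_{i,j})=2J^*. \tag{15}$$

(*General costs*) Each $\theta_j^{(p)}$ is nonnegative, convex, nonincreasing and $p$-Lipschitz. It is obtained by truncating the slope of $\theta_j$ at $-p$. As $p$ increases, it increases to $\theta_j$ on $[0,\infty)$, and the magnitude of its slope at each point does not decrease.

By comparison, $\tau_j(T)$ is nondecreasing in $p$. The same holds for $\psi_{j,T}(u)$, which is the integral of that magnitude over $[u,\tau_j(T)]$ if $u<\tau_j(T)$ and is zero otherwise. By comparison again, $d_i(T)$ is nondecreasing in $p$.

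The optimal cost for $\theta^{(p)}$ is at most $J^*$, so (15) bounds $\tau_j$ and $d_i$ uniformly in $p$. By bounded convergence, the service times in Table 2 converge. Their limits for $C_i$ depend only on $a_1,\dots,a_i$.

For $p\ge p_0$, the $p$th schedule, evaluated with the costs $\theta_j^{(p_0)}$, costs at most $2J^*/(1-e^{-2})$. Letting $p\to\infty$ and then $p_0\to\infty$ completes the proof. ■

**Remark 3** (Speed scaling): Let stage $j$ have a convex power function $P_j\ge0$ with $P_j(0)=0$, and let every job need one unit of work there. This corresponds to $\theta_j(u)=uP_j(1/u)$. Preemption, reordering and varying speeds do not lower the optimum. Indeed, the cumulative work of a stage never exceeds the integer part of that of the preceding stage (for the first stage, the number of arrivals). Assigning the $i$th unit of work at every stage to $C_i$ therefore gives an FCFS schedule with no later departures. Constant speeds then use no more energy, by Jensen's inequality. Theorem 2 thus applies to the setting of [8] with such power functions. It replaces the factor 18 by 2.32 and allows the servers to differ.

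## 6 Limits of Causal Control

The lower bounds rest on the following observation. An off-line controller can rush the first jobs of a long stream to a bottleneck at the end of the line. A causal controller cannot afford to, because the stream may stop.

**Theorem 3** In each of the following cases, there is a serial line on which no causal controller is $\rho$-competitive:

1) $\phi(x)=x^q$ and $\rho<2^q$;

2) $\phi(x)=x$ and $\rho<2+1/(2e^2+1)=2.063\ldots$

Proof : Take $M\ge3$, $0\le\eta\le1$, $\beta>0$ and $B>2M\rho\,\phi(4M)$. Define

$$\theta_j(u)=B(1-u)^+\quad(j<M),\qquad\theta_M(u)=\begin{cases}\beta(1+\eta-u)^+,&u\ge1,\\ \infty,&u<1.\end{cases}$$

Suppose that a causal controller is $\rho$-competitive. Its cost is finite, so $u_{i,M}\ge1$ always.

The *base sequence* is $a_i=(i-M)^+(1+\eta)$. Let $J_n^*$ be the optimal cost for its first $n$ jobs. Then

$$J_n^*\le n\,\phi(4M),\qquad J_n^*\le BM^2+n\,\phi(M(1+\eta)). \tag{16}$$

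The first bound follows by using the service time $1+\eta$ everywhere. For the second, change the service times of $C_1,\dots,C_{M-1}$ at stages $j<M$ to zero, so that $C_i$ departs at $i(1+\eta)$.

On any sequence that agrees with the base sequence up to time $M$,

$$x_{1,M}\ge M-1. \tag{17}$$

Otherwise, the first $M-1$ services of $C_1$ last less than $M-2$ in total and cost more than $B$. By causality, the same happens if arrivals stop at time $M$. At most $2M$ jobs have arrived by then, so this contradicts the first bound in (16).

(*Case 1*) Let $\eta=0$. On long initial segments of the base sequence, (17) gives $x_{i,M}-a_i\ge2M-2$ for $i\ge M$. Letting $n\to\infty$ in the second bound of (16) gives $\rho\ge(2-2/M)^q$. This is false for large $M$.

(*Case 2*) We may assume $\rho\ge2$. Let $1/\eta$ be a large integer, and put

$$\beta=\frac M{2\eta},\qquad n_1=M+\frac{M-1}\eta,\qquad n_0=n_1-2M.$$

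Use the base sequence for $i\le n_1$, so that $a_{n_1}=n_1-1$. Continue with $a_i=\max(n_1-1,\,i-M)$ for $n_1<i\le N$.

We first bound how much of its initial delay the controller can recover. For $M\le n\le n_0$, let

$$y_n=\big[2M-2-(x_{n,M}-a_n)\big]^+.$$

Suppose $y_n>0$. Then $x_{n,M}<a_{n+2M}$, so $C_1,\dots,C_n$ are treated exactly as they would be if arrivals stopped after $C_{n+2M}$. By (17), their processing cost at stage $M$ is at least

$$\beta\big[(n-1)(1+\eta)-(x_{n,M}-x_{1,M})\big]\ge\beta y_n.$$

Hence, by (16),

$$\beta y_n+\sum_{i=M}^{n-1}(2M-2-y_i)\le\rho\big[BM^2+(n+2M)M(1+\eta)\big].$$

With $A=\rho M(1+\eta)-2M+2>0$ and $A_0=\rho M^2(B+6)$, this gives

$$\beta y_n\le A_0+\sum_{i=M}^{n-1}(y_i+A),$$

which also holds if $y_n=0$. By induction, $y_n+A\le(A+A_0/\beta)(1+1/\beta)^{n-M}$. Since $n_0-M\le2\beta$,

$$y_{n_0}\le\bar y:=A(e^2-1)+e^2A_0/\beta. \tag{18}$$

Next, $a_{n_0}=n_0-1-2M\eta$. For $n\ge n_1+M$ we have $a_n=n-M$, and (18) yields

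$$x_{n,M}-a_n\ge3M-3-2M\eta-\bar y+\sum_{i=n_0+1}^n(u_{i,M}-1).$$

Also $\theta_M(u_{i,M})\ge M/2-\beta(u_{i,M}-1)$. If $n_1+M\le i\le N-\beta$, the nonnegative term $u_{i,M}-1$ occurs in the delay bounds of at least $\beta$ jobs, which offsets the saving in $\theta_M$. The number of other jobs is bounded independently of $N$. Therefore

$$\liminf_{N\to\infty}J/N\ge\tfrac72M-3-2M\eta-\bar y.$$

On the other hand, $a_i\le i-1$ for all $i$. An off-line controller can thus serve every $C_i$ at stage $M$ during $[i-1,i]$. At the earlier stages it uses zero service times for $i<n_1+M$ and unit service times afterwards. Hence $\limsup_{N\to\infty} J^*/N\le\frac32M$, and

$$\tfrac32\rho M\ge\tfrac72M-3-2M\eta-\bar y.$$

If every line in this family had a $\rho$-competitive causal controller, we could divide by $M$, let $\eta\to0$, and then let $M\to\infty$. This would give $\frac32\rho+(\rho-2)(e^2-1)\ge\frac72$, that is, $\rho\ge2+1/(2e^2+1)$, a contradiction. ■

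The off-line theory of [1] allows a different processing cost for each job. A uniform guarantee for causal control cannot.

**Proposition 1** For every $\rho$, there is a single FCFS stage with $\phi(x)=x$ and two job types, revealed on arrival and each with a convex nonincreasing processing cost, on which no causal controller is $\rho$-competitive.

Proof : Assume $\rho\ge1$, and choose $0<\epsilon<1/(2\rho)$ and $\beta>4\rho(2+1/(2\epsilon))$. Job $C_1$ arrives at time 0 and has cost $\beta(1-u)^+$. For $i\ge2$, job $C_i$ arrives at $(i-2)\epsilon$ and has cost $0$ for $u\ge\epsilon$ and $\infty$ otherwise.

If arrivals stop at time $1/2$, the choice $u_1=1$ shows that $J^*\le2(2+1/(2\epsilon))$. Completing $C_1$ before time $1/2$ costs more than $\beta/2>\rho J^*$, so a $\rho$-competitive causal controller does not do so. If arrivals continue, every job then spends at least $1/2$ in the system, whereas $u_1=0$ gives $J^*\le\beta+N\epsilon$. Letting $N\to\infty$ gives $\rho\ge1/(2\epsilon)$, a contradiction. ■

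## 7 Conclusions

This paper has studied the cost of not knowing the arrival times in multi-stage hybrid systems. For identical FCFS jobs with convex processing costs and a convex delay cost of polynomial growth, the loss is at most a constant factor, independent of the network and the processing costs. A forward controller achieves this without forecasts, using only single-job convex programs. For serial lines with unlimited buffers and linear delay cost, the best factor for deterministic causal controllers lies between 2.06 and 2.32.

We have not determined the exact constants. The general factor was not optimized: $\Gamma_1=3132$, and $\Gamma_q=2^{O(q^2)}$ against a lower bound of $2^q$. It also remains open whether a network-independent guarantee holds when the controller must choose routes or sequence repeated visits to a machine.

## References

[1] Y. C. Cho, C. G. Cassandras and D. L. Pepyne. Forward decomposition algorithms for optimal control of a class of hybrid systems. *Intl. J. of Robust and Nonlinear Control* 2001; **11**:497-513.

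[2] D. L. Pepyne and C. G. Cassandras. Optimal control of hybrid systems in manufacturing. *Proceedings of the IEEE* 2000; **88**:1108-1123.

[3] K. Gokbayrak and O. Selvi. Constrained optimal hybrid control of a flow shop system. *IEEE Trans. on Automatic Control* 2007; **52**:2270-2281.

[4] C. G. Cassandras and R. Mookherjee. Properties of receding horizon controllers for some hybrid systems with event uncertainties. *In Proc. of IFAC Conf. on Analysis and Design of Hybrid Systems*, 2003.

[5] S. Albers and H. Fujiwara. Energy-efficient algorithms for flow time minimization. *ACM Trans. on Algorithms* 2007; **3**(4), Article 49.

[6] N. Bansal, H.-L. Chan and K. Pruhs. Speed scaling with an arbitrary power function. *ACM Trans. on Algorithms* 2013; **9**(2).

[7] L. L. H. Andrew, M. Lin and A. Wierman. Optimality, fairness, and robustness in speed scaling designs. *In Proc. of ACM SIGMETRICS*, 2010.

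[8] R. Vaze and J. Nair. Speed scaling with tandem servers. arXiv:1907.04498, 2019.

[9] R. Vaze and J. Nair. Network speed scaling. *Performance Evaluation* 2020; **144**.

[10] Y. Khanna. Stochastic network speed scaling with competitive ratios independent of the network. arXiv:2610.03848, 2026.

[11] F. Baccelli, G. Cohen, G. J. Olsder and J.-P. Quadrat. *Synchronization and Linearity.* Wiley, 1992.

[12] A. R. Karlin, M. S. Manasse, L. A. McGeoch and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica* 1994; **11**:542-571.

[13] A. F. Veinott, Jr. Least d-majorized network flows with inventory and statistical applications. *Management Science* 1971; **17**:547-567.

[14] M. G. Crandall and A. Majda. Monotone difference approximations for scalar conservation laws. *Mathematics of Computation* 1980; **34**:1-21.
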